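# Lower Bounds for Complex Trust-Region Methods Based on Hermitian Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study what an optimization method over $\mathbb C^n$ gives up when its quadratic models are Hermitian, as they are in the linear-time algorithm of Xu, Ma and Yang for the complex uniform CDT subproblem. We first construct smooth functions that share the Hermitian part of the Hessian at every point. Then, we prove that a randomized method which knows this part everywhere still needs $\Omega(\epsilon^{-7/4})$ gradient evaluations to find an $\epsilon$-stationary point of a function with Lipschitz gradient and Hessian. The bound holds in dimension polynomial in $1/\epsilon$, without constraints or in a sufficiently large ball. Without constraints, gradients alone attain this rate, whereas full Hessians give $O(\epsilon^{-3/2})$. Finally, we consider deterministic methods that evaluate the full Hessian but take their steps from Hermitian subproblems with the exact gradient. At a nondegenerate interior minimizer of a function with Lipschitz Hessian, their best worst-case convergence order is exactly $\sqrt2$.

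**Keywords:** complex uniform CDT subproblem; Hermitian model; mixed Hessian; oracle complexity; convergence order

**MSC:** 90C26; 90C30; 90C60

## 1. Introduction

Quadratic problems over the complex field often have a hidden convexity that their real counterparts lack. In this paper, we ask how much of this advantage passes to the nonlinear program

$$\text{(NLP)}\qquad \min\ f(w)\quad \text{s.t.}\quad \|w\|\le R,\quad w\in\mathbb C^n,$$

where $f$ is real-valued and $R=\infty$ is allowed. We identify $\mathbb C^n$ with $\mathbb R^{2n}$ and write $\nabla f=2\,\partial f/\partial\bar w$. Then

$$f(w+s)=f(w)+\operatorname{Re}(\nabla f(w)^Hs)+s^HA(w)s+\operatorname{Re}(s^TB(w)s)+o(\|s\|^2).$$

The Hermitian matrix $A(w)$ is the *mixed Hessian*, or Levi form. The symmetric matrix $B(w)$ is the *pure Hessian*. A trust-region step with a Hermitian model solves the uniform Celis–Dennis–Tapia subproblem

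$$\text{(UCDT)}\qquad \min\ s^HAs+\operatorname{Re}(\nabla f(w)^Hs)\quad\text{s.t.}\quad \|s\|\le\rho,\quad \|w+s\|\le R .$$

A feasible $w$ is *$\epsilon$-stationary* if $\|\nabla f(w)+\lambda w\|\le\epsilon$ for some $\lambda\ge0$, with $\lambda=0$ unless $\|w\|=R$. Throughout, $P_V$ is the orthogonal projector onto $V$, and matrices and derivatives carry operator norms. Sections 2 and 3 use the following setting.

**Assumption 1.** The function $f$ is smooth on $\mathbb C^n$, $f(0)-\inf f\le\Delta$, and $\|D^{k+1}f\|\le L_k$ everywhere for $k=1,\dots,p$.

**Assumption 2.** The algorithm may be randomized and has unlimited computing power. It is given in advance a function $g$ such that $f-g$ is a quadratic form. In each round, it chooses at most $q$ points and receives $f$ and $\nabla f$ there.

Beck and Eldar [1] proved strong duality for Hermitian quadratic problems with two constraints. Xu, Ma and Yang [2] gave a linear-time algorithm for UCDT, and they proposed using it inside sequential quadratic programming for nonconvex complex problems. Their argument needs the model to be Hermitian, so it has no room for $B(w)$. Dropping $B(w)$ is also the basis of the pseudo-Newton and mixed Newton methods [3,4].

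The benchmarks for unconstrained problems are well known. Gradient descent needs $O(\epsilon^{-2})$ evaluations for $p=1$. Gradient methods need $O(\epsilon^{-7/4})$ evaluations for $p=2$ [5], and $O(\epsilon^{-5/3}\log(1/\epsilon))$ for $p=3$ [6]. With full Hessians, $O(\epsilon^{-3/2})$ evaluations suffice for $p=2$ [7], and this is optimal [8].

For gradient methods and $p=2$, ref. [9] proved a deterministic lower bound of order $\epsilon^{-12/7}$. Recently, Zhang et al. [10] obtained the matching order $\epsilon^{-7/4}$ for randomized methods. Their work is the closest to ours, and we borrow its layout, a nonconvex cascade of ill-conditioned quadratic problems. We claim no novelty for the exponents in the plain gradient model.

These lower bounds conceal information in the nonquadratic terms of $f$. That becomes impossible once the mixed Hessian is known everywhere. We show that the orders $\epsilon^{-2}$, $\epsilon^{-7/4}$ and $\epsilon^{-5/3}$ remain necessary in high dimension when *all* nonquadratic terms are public and only one matrix is unknown. We also find a second, geometric obstruction, which persists when the full Hessian is available.

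The remaining sections are arranged as follows. In Section 2, we construct the hard functions. In Section 3, we prove the complexity bound. In Section 4, we determine the local convergence order of UCDT steps. Section 5 gives conclusions and limitations.

## 2. Hard Functions with a Common Mixed Hessian

We first identify what the mixed Hessian leaves undetermined. This explains Assumption 2.

**Lemma 1.** *Two smooth functions with bounded Hessians have the same mixed Hessian everywhere if and only if their difference is the sum of an affine function and $\operatorname{Re}(w^TSw)$ for a symmetric $S$.*

**Proof.** If the mixed Hessian of the difference vanishes, then the difference is harmonic. Its second derivatives are bounded and harmonic, hence constant by Liouville's theorem. It is therefore a quadratic with no Hermitian part. The converse is immediate. $\square$

The construction plants a path of codewords in the unknown matrix and masks it with Gaussian noise. The public part of the function removes the noise once the preceding codeword has been found. We fix the absolute constants

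$$\theta=\tfrac15,\quad \eta=10^{-4},\quad \tau=300\eta^2,\quad J=\frac{32}{\tau^2},\quad \gamma=\frac{\eta^2}{J},\quad \delta=\frac{\gamma^2}{8}.$$

We also fix a smooth nonincreasing function $\chi$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$.

### 2.1. A Public Code

If $\xi$ is uniform on the unit sphere of $\mathbb R^d$ and $V$ is a subspace, then

$$\mathbb E\exp\big(\tfrac d4\|P_V\xi\|^2\big)\le 2^{\dim V/2}.\tag{1}$$

Indeed, the right side equals $\mathbb E\exp(\|P_Vz\|^2/4)$ for a standard Gaussian vector $z=\|z\|\xi$, and Jensen's inequality applies to $\|z\|^2$.

**Lemma 2.** *For all sufficiently large $d$, there is a set $\mathcal C$ of $\lceil e^{\delta d}\rceil$ unit vectors in $\mathbb R^d$ such that $|c^Tc'|\le\gamma$ for distinct $c,c'\in\mathcal C$, and every subspace $V$ satisfies*

$$\frac1{|\mathcal C|}\sum_{c\in\mathcal C}\exp\big(\tfrac d4\min\{\|P_Vc\|^2,\delta\}\big)\le e^{\dim V+1}.\tag{2}$$

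**Proof.** Draw the vectors independently and uniformly. The first property fails with probability at most $2|\mathcal C|^2e^{-\gamma^2d/2}\le8e^{-2\delta d}$.

For fixed $V$, the summands in (2) lie in $[0,e^{\delta d/4}]$. By (1) and Hoeffding's inequality, their average exceeds $2^{\dim V/2}+1$ with probability at most $\exp(-2e^{\delta d/2})$.

The set of orthogonal projectors has a $1/d$-net with at most $(3d)^{d^2}$ elements, so a union bound covers this net. Passing to a nearest net point preserves the rank and changes each summand by a factor of at most $e^{1/4}$. This gives (2). $\square$

### 2.2. A Chain That Has to Be Decoded

By mollifying $\min\{(t-3\tau/2)_+,1\}$, choose a smooth $\psi$ with

$$\min\{(t-2\tau)_+,1\}\le\psi(t)\le\min\{(t-\tau)_+,1\}.\tag{3}$$

Let $\phi(t)=\int_0^t\psi$, and define

$$\Phi(x)=\chi(\|x\|/2)\sum_{c\in\mathcal C}\phi(c^Tx),\qquad x\in\mathbb R^d .$$

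Call $c$ *active* at $x$ if $c^Tx>\tau$. Suppose that $\|x\|\le4$ and $k$ codewords are active. Pairing $x$ with their sum gives $k^2\tau^2\le16(k+k^2\gamma)$, so $k\le J$. Hence $\Phi$ and each of its derivatives are bounded independently of $d$.

Take codewords $c_0,\dots,c_K$ and matrices $M_j=\theta c_jc_{j-1}^T+N_j$, where

$$\|N_j\|\le3,\qquad |c^TN_jc'|\le\gamma\quad\text{for all }c,c'\in\mathcal C,\ 1\le j\le K.\tag{4}$$

With $x_0=c_0$ fixed, define

$$E(x_1,\dots,x_K)=\sum_{j=1}^K\Big[\tfrac12\|x_j\|^2-\Phi(x_j)-\eta\,x_j^TM_jx_{j-1}\Big].$$

**Lemma 3.** *If $\|\nabla E(x)\|\le\gamma$, then $c_K^Tx_K>1$ and $\|x_K\|<2$.*

**Proof.** Put $a_j=c_j^Tx_j$ and $h_j=M_jx_{j-1}+M_{j+1}^Tx_{j+1}$, where terms with index $K+1$ are zero. Since $\chi'\le0$ and $\phi\ge0$, the hypothesis gives

$$(1+\lambda_j)x_j=z_j+\eta h_j+e_j,\qquad z_j=\chi(\|x_j\|/2)\sum_c\psi(c^Tx_j)\,c,\tag{5}$$

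with $\lambda_j\ge0$ and $\|e_j\|\le\gamma$. Moreover, $\lambda_j=0$ when $\|x_j\|<2$.

Firstly, we bound the blocks. If the largest $\|x_j\|$ exceeded $4$, then $z_j=0$ and $\|x_j\|\le8\eta\|x_j\|+\gamma$, which is impossible. Thus $\|x_j\|\le4$ and $\|h_j\|\le32$.

By (5), each $x_j$ is within $33\eta$ of a combination of at most $J$ codewords with coefficients in $[0,1]$. The same is true of $x_0$. Using (4) and $J\gamma=\eta^2$, we obtain

$$a_j\ge-34\eta,\qquad \big|c^Th_j-\theta(a_{j-1}+a_{j+1})\,c^Tc_j\big|\le200\eta\quad(c\in\mathcal C).\tag{6}$$

Secondly, we exclude wrong codewords. Suppose that $c\ne c_j$ and $t=c^Tx_j>\tau$. Then $c^Th_j\le201\eta$ by (6), and $c^Tz_j\le t-\tau+\eta^2$ by (3). Equation (5) yields $t\le t-\tau+203\eta^2$, a contradiction.

Only $c_j$ can therefore be active at $x_j$. It follows that $\|x_j\|\le1+33\eta<2$, so $\lambda_j=0$ and $z_j=\psi(a_j)c_j$.

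Finally, suppose that $a_{j-1}\ge1$, as holds for $j=1$. By (5) and (6),

$$a_j-\psi(a_j)\ge\eta\theta-208\eta^2>2\tau .$$

By (3), this forces $a_j>1$. Induction completes the proof. $\square$

### 2.3. Slowing Down the Links

We now make each link of the chain cost about $\ell$ queries, for an integer $\ell\ge1$. Let $\varrho=1-1/(6\ell)$, and let $\Sigma$ be the $3\ell\times3\ell$ matrix with entries $\varrho^{|i-k|}/(3\ell)$.

This is a scaled Kac–Murdock–Szegő matrix, so its inverse is tridiagonal. Its entries lie in $[1/(6\ell),1/(3\ell)]$. The Toeplitz symbol of $(\varrho^{|i-k|})$ is at least $(1-\varrho)/(1+\varrho)$. Consequently,

$$I\preceq\Sigma^{-1}\preceq36\ell^2I .$$

Let $e_-$ and $e_+$ be the unit-norm indicators of the first and last $\ell$ indices. Put

$$\alpha=e_-^T\Sigma e_-=e_+^T\Sigma e_+\le1,\qquad \beta=e_+^T\Sigma e_-\ge\tfrac16,\qquad \kappa=\sqrt{\eta/\beta}\le\tfrac1{40}.$$

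The codeword $c_0$ is public. For $j=1,\dots,K$, draw the following independently:

- a uniform codeword $c_j$;
- Haar orthogonal $d\times d$ matrices $U_{j,1},\dots,U_{j,\ell}$;
- a $d\times d$ matrix $G_j$ with independent $\mathcal N(0,1/d)$ entries.

Define

$$U_j=U_{j,\ell}\cdots U_{j,1},\qquad W_j=G_j+\theta c_j(U_jc_{j-1})^T,\qquad M_j=W_jU_j .$$

Thus $N_j=G_jU_j$. By Gaussian tail bounds, (4) fails with probability at most

$$K\big(e^{-d/2}+8e^{-2\delta d}\big).\tag{7}$$

Let $O_j$ be block diagonal with $3\ell$ blocks. The first $\ell$ blocks are $I$. Block $\ell+i$ is $U_{j,i}\cdots U_{j,1}$ for $1\le i\le\ell$, and the last $\ell$ blocks are $U_j$. Set

$$Q_j=O_j(\Sigma^{-1}\otimes I)O_j^T,\qquad \omega_j(x)=\kappa\big(e_-\otimes x_{j-1}+e_+\otimes W_j^Tx_j\big).$$

The matrix $Q_j$ is block tridiagonal. Each of its blocks is a known multiple of $I$, of one $U_{j,i}$, or of one $U_{j,i}^T$. For $v=(x,y)$ with $y_j\in\mathbb R^{3\ell d}$, define

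$$F(v)=E(x)+\tfrac12\sum_j(y_j-Q_j^{-1}\omega_j)^TQ_j(y_j-Q_j^{-1}\omega_j).\tag{8}$$

The cross term of $\frac12\omega_j^TQ_j^{-1}\omega_j$ is $\kappa^2\beta\,x_j^TW_jU_jx_{j-1}$, which cancels the coupling in $E$. Therefore,

$$F(v)=\sum_j\Big[\tfrac12\|x_j\|^2-\Phi(x_j)+\tfrac{\kappa^2\alpha}2\big(\|x_{j-1}\|^2+\|W_j^Tx_j\|^2\big)+\tfrac12y_j^TQ_jy_j-y_j^T\omega_j\Big].\tag{9}$$

Write this as $F(v)=F_0(v)+\frac12v^TSv$ with $S$ symmetric. Here $F_0$ is $-\sum_j\Phi(x_j)$ plus an affine function coming from $x_0=c_0$. In particular, $F_0$ is not random.

**Lemma 4.** *Suppose that (4) holds. For a constant $C_0\ge1$ depending only on $p$:*

*(i) $\frac12I\preceq S\preceq37\ell^2I$, $\|\nabla F_0\|\le C_0\sqrt K$, and $\|D^{k+1}F_0\|\le C_0$ for $1\le k\le p$;*

*(ii) $F(0)-\inf F\le C_0K$;*

*(iii) if $\|\nabla F(v)\|\le\gamma/2$, then $c_K^Tx_K>\|x_K\|/2$.*

**Proof.** The linear part of $x\mapsto(\omega_j(x))_j$ has norm at most $5\kappa\le1/8$. Together with $I\preceq Q_j\preceq36\ell^2I$ and (9), this bounds $S$. The bounds on $F_0$ hold because the functions $\Phi(x_j)$ act on separate blocks.

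For (ii), note that $F(0)\le1$ and $F\ge E\ge-K\sup\Phi-2\eta$.

For (iii), (8) gives $y_j-Q_j^{-1}\omega_j=Q_j^{-1}\nabla_{y_j}F$. Hence $\|\nabla E\|\le\|\nabla_xF\|+\|\nabla_yF\|/8\le\gamma$, and Lemma 3 applies. $\square$

## 3. Information Bound and Complexity

In this section, we show that the codewords have to be found in order, although one gradient probes all the random matrices at once.

List these matrices as $H_1,\dots,H_m$, where $m=K(\ell+1)$, in the order $U_{1,1},\dots,U_{1,\ell},W_1,U_{2,1},\dots,W_K$. Call link $t$ *spiked* if $H_t$ is some $W_j$, and *orthogonal* otherwise.

Let $u_0=c_0$. Put $u_t=H_tu_{t-1}$ for an orthogonal link, and $u_t=c_j$ if $H_t=W_j$. A spiked link is then a Gaussian matrix plus $\theta u_tu_{t-1}^T$.

In one *link round*, an algorithm simultaneously submits at most $q$ vectors to each $H_s$ and to each $H_s^T$, and it receives the products. The next proof uses a truncated likelihood ratio, a device applied to spiked matrices in [11].

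**Lemma 5.** *There is an absolute constant $C$ such that the following holds for $d\ge Cqm^2$. If an algorithm outputs a unit vector $z$ after $m-1$ link rounds, then $\mathbb P\big((c_K^Tz)^2>\delta\big)\le1/10$.*

**Proof.** We may fix the random seed of the algorithm. Let $X_s$ and $X_s'$ be the spans of the vectors submitted to $H_s$ and $H_s^T$, respectively, in rounds $1,\dots,s-1$.

Put $D_s=X_s$ for a spiked link and $D_s=X_s+H_s^TX_s'$ for an orthogonal link. Put $D_{m+1}=\operatorname{span}(z)$. Define

$$o_t=\|P_{D_{t+1}}u_t\|^2,\qquad Y=o_m+\sum_{s\ \text{spiked}}\big(o_{s-1}+\|P_{X_s'}u_s\|^2\big).$$

Then $o_0=0$ and $o_m=(c_K^Tz)^2$. It suffices to bound $\mathbb P(Y>\delta)$.

*Step 1: a reference experiment.* Under a new law $\mathbb P_0$, a spiked link $s$ answers with its Gaussian part alone in rounds before $s$. From round $s$ on, it answers with its Gaussian part plus

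$$\theta\,(I-P_{X_s'})\,u_su_{s-1}^T\,(I-P_{X_s}).$$

This is consistent with its earlier answers. Orthogonal links are unchanged.

*Step 2: overlaps under $\mathbb P_0$.* We define variables $Z_1,\dots,Z_m$ in two cases.

**Case 1.** Link $t$ is spiked. Put $Z_t=\|P_{X_t'+D_{t+1}}u_t\|^2$, which bounds both $o_t$ and $\|P_{X_t'}u_t\|^2$.

Condition on all the independent draws except the codeword $u_t$. No answer before round $t$ depends on $u_t$. Hence $X_t'+D_{t+1}$ and $Z_1,\dots,Z_{t-1}$ are fixed, while $u_t$ is uniform on $\mathcal C$.

**Case 2.** Link $t$ is orthogonal. Let $V$ be the orthogonal complement of $H_tD_t$ in $H_tD_t+D_{t+1}$, and put $Z_t=\|P_Vu_t\|^2$. Since $\|P_{H_tD_t}u_t\|^2=o_{t-1}$, we have $o_t\le o_{t-1}+Z_t$.

Condition on all the independent draws except $H_t$, and on the answers before round $t$. This fixes $u_{t-1}$, $D_t$, the restriction of $H_t$ to $D_t$, the space $V$, and $Z_1,\dots,Z_{t-1}$.

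Under $\mathbb P_0$, the matrix $H_t$ has so far affected the answers only through its own products. By Haar invariance, applied query by query, it is still a uniformly random isometry from $D_t^\perp$ onto $(H_tD_t)^\perp$. The component of $u_t$ in $(H_tD_t)^\perp$ thus has a uniform direction and norm at most one. This space has dimension at least $d/2$.

In both cases, we project onto a space of dimension at most $3qm$. By (1) and (2),

$$\mathbb E_0\Big[\exp\big(\tfrac d8\min\{Z_t,\delta\}\big)\ \Big|\ Z_1,\dots,Z_{t-1}\Big]\le e^{4qm}.$$

Summing the bounds on $o_t$ between consecutive spiked links gives $Y\le2\sum_tZ_t$. Thus $Y>\delta$ implies $\sum_t\min\{Z_t,\delta\}>\delta/2$. Markov's inequality yields

$$\mathbb P_0(Y>\delta)\le\exp(4qm^2-\delta d/16).\tag{10}$$

*Step 3: change of measure.* Condition on the codewords and orthogonal matrices, whose law is the same in both experiments.

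For $t<m$, let $Y_t$ be the sum over spiked links in $Y$, with $X_s$ and $X_s'$ formed only from rounds up to $\min\{t,s-1\}$. Let $Y_m=Y$. The sequence $Y_t$ is nondecreasing, and $Y_t$ is determined before round $t$ is answered. Stop at the first $t$ with $Y_t>\delta$, before answering that round.

The answers of a spiked link are linear measurements of a matrix. Orthonormalize these measurements successively in the Frobenius inner product. In both experiments, each new measurement is conditionally Gaussian with variance $1/d$.

A new measurement of link $s$ in round $s$ or later is supported on $(X_s')^\perp\otimes X_s^\perp$, so its two means agree. For the earlier measurements, the differences $\mu_i$ of the means are the coordinates of the projection of $\theta u_su_{s-1}^T$ onto the measured space.

If the queried spans are $X$ and $X'$, this projection has squared Frobenius norm at most $\theta^2(\|P_Xu_{s-1}\|^2+\|P_{X'}u_s\|^2)$. Up to the stopping time, we therefore have $\sum_i\mu_i^2\le\theta^2\delta$.

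Let $\xi_i$ be the measurements centered under $\mathbb P_0$. The stopped likelihood ratio $\Lambda$ satisfies

$$\Lambda^2=\exp\Big(\sum_i(2d\mu_i\xi_i-2d\mu_i^2)\Big)\exp\Big(d\sum_i\mu_i^2\Big).$$

The first factor has $\mathbb P_0$-mean one, so $\mathbb E_0\Lambda^2\le e^{\theta^2\delta d}$. Remove the conditioning and apply the Cauchy–Schwarz inequality with (10):

$$\mathbb P(Y>\delta)^2\le\exp\big(4qm^2-\tfrac9{400}\delta d\big).$$

This is at most $1/100$ when $C$ is large. $\square$

Lemmas 4 and 5 lead to the main result.

**Theorem 1.** *For every integer $p\ge1$, there is a constant $C$ with the following property. Given positive $\Delta,L_1,\dots,L_p,\epsilon$ and an integer $q\ge1$, put*

$$r=\max_{1\le k\le p}(\epsilon/L_k)^{1/k},\qquad T=\frac{\Delta\sqrt{L_1}}{\epsilon^{3/2}\sqrt r}.$$

*Suppose that $\Delta\ge C\epsilon r$, $n\ge CqT^3$, and $C\sqrt{\Delta r/\epsilon}\le R\le\infty$. Then there are a fixed function $g$ and a random real symmetric matrix $\tilde S$ such that*

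$$f(w)=g(w)+\operatorname{Re}(w^T\tilde Sw)$$

*always satisfies Assumption 1, and every algorithm satisfying Assumption 2 with at most $T/C$ rounds finds an $\epsilon$-stationary point with probability at most $1/9$.*

*The same statement holds with $w^H\tilde Sw$ in place of $\operatorname{Re}(w^T\tilde Sw)$.*

**Proof.** For $w=v+iv'$, define

$$\hat f(w)=F_0(v)+19\ell^2\|v'\|^2+\tfrac12\operatorname{Re}(w^TSw)=F(v)+\tfrac12v'^T(38\ell^2I-S)v'.$$

For the last assertion, use instead

$$\hat f(w)=F_0(v)+\tfrac12w^HSw=F(v)+\tfrac12v'^TSv'.$$

Assume (4). In either case, the matrix acting on $v'$ lies between $\frac12I$ and $38\ell^2I$. After enlarging $C_0$, Lemma 4 gives

$$\hat f(0)-\inf\hat f\le C_0K,\qquad \|D^2\hat f\|\le C_0\ell^2,\qquad \|D^{k+1}\hat f\|\le C_0\quad(2\le k\le p).$$

Pairing the gradient with $w$ also gives

$$\|\nabla\hat f(w)+\lambda w\|\ge\tfrac12\|w\|-C_0\sqrt K\qquad(\lambda\ge0).\tag{11}$$

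Put $C_1=2C_0/\gamma$, and choose

$$\ell=\Big\lfloor\sqrt{L_1r/\epsilon}\Big\rfloor,\qquad K=\Big\lfloor\frac{\Delta}{C_1^2\epsilon r}\Big\rfloor,\qquad f(w)=\frac{2\epsilon C_1r}{\gamma}\,\hat f\Big(\frac w{C_1r}\Big).$$

Both integers are positive. The function $f$ satisfies Assumption 1, and $m=K(\ell+1)$ is within constant factors of $T$.

Take $d$ to be a large constant multiple of $qm^2$. Then Lemma 2 applies, Lemma 5 applies with $2q$, and (7) is at most $1/10$. The dimension is $K(3\ell+1)d=O(qT^3)$. For any further coordinates, add half their squared norm to $\hat f$.

By (11) and the assumption on $R$, no boundary point is $\epsilon$-stationary. After rescaling, an interior $\epsilon$-stationary point satisfies $\|\nabla F(v)\|\le\gamma/2$. By Lemma 4(iii), it supplies a unit vector $z$ with $(c_K^Tz)^2>1/4>\delta$.

One round of evaluations of $f$ and $\nabla f$ requires $2q$ products with $S$. By (9), these can be computed in two link rounds, the second being needed for $W_jW_j^T$. Thus an algorithm with at most $(m-1)/2$ rounds is covered by Lemma 5.

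The probability that (4) holds and the algorithm succeeds is therefore at most $1/10$. Conditioning the instance on (4) gives the bound $1/9$. $\square$

**Remark 1.** For small $\epsilon$ and $p=1,2,3$, the quantity $T$ equals

$$\Delta L_1\epsilon^{-2},\qquad \Delta L_1^{1/2}L_2^{1/4}\epsilon^{-7/4},\qquad \Delta L_1^{1/2}L_3^{1/6}\epsilon^{-5/3},$$

respectively. For $R=\infty$, these are attained by gradient descent, by [5], and up to a logarithm by [6]. None of these methods evaluates a Hessian.

**Remark 2.** In the first family of Theorem 1, the algorithm knows $A(w)$ and all derivatives of order at least three at every point. In the second family, it knows $B(w)$ in place of $A(w)$. For $p=2$, neither block alone improves the exponent $7/4$, while the two together give $3/2$.

## 4. Local Convergence Order of UCDT Steps

In this section, the method may evaluate the full Hessian and choose any Hermitian matrices. We take $R=1$.

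A *Hermitian-model method* is a deterministic method that generates trial points $w_k=w_i+s$, where $i<k$ and $s$ solves UCDT at $w_i$. The index $i$, the Hermitian matrix $A$ and the radius $\rho>0$ may depend on the values, gradients and full Hessians at $w_0,\dots,w_{k-1}$. Rejected trial points are counted.

**Lemma 6.** *Let $b=\nabla f(w)$ and $\|w+s\|<1$. If $s$ solves UCDT, then $b^Hs$ is real. Conversely, if $b^Hs$ is real and negative, then $s$ is the unique solution of UCDT for some $A\succ0$ and some $\rho$.*

**Proof.** The optimality conditions give $(2A+\lambda I)s=-b$ with $\lambda$ real, which proves the first claim. For the converse, take $\rho\ge\|s\|$ and

$$2A=I-\frac{ss^H}{\|s\|^2}+\frac{bb^H}{|b^Hs|}.$$

This matrix is positive definite and satisfies $2As=-b$. $\square$

An interior trial point generated from a nonstationary $w_i$ therefore lies in the real hyperplane

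$$\Pi_i=\{w:\operatorname{Im}(\nabla f(w_i)^H(w-w_i))=0\}.$$

We use a resisting oracle in the sense of [12] to keep the minimizer away from these hyperplanes.

**Theorem 2.** *Let $n\ge1$ and $0<\nu<1$. For every Hermitian-model method started at $w_0=0$, there is a function $f$ with $I\preceq D^2f\preceq5I$ and a $1$-Lipschitz Hessian whose minimizer satisfies $\|w^*\|\le\nu$ and*

$$\|w_k-w^*\|\ge\exp(-C2^{k/2})\qquad\text{for all }k .$$

*The constant $C$ depends only on $\nu$.*

**Proof.** Let $\varphi(x+iy)=\|x\|^2+2\|y\|^2$. For the function $\varphi(w-z)$, the hyperplane at $w=z+x+iy\ne z$ has distance at least

$$\frac{|x^Ty|}{2\|x+iy\|}\tag{12}$$

from $z$.

We construct functions $f_k$ and nested closed balls $\mathcal B_k$ inside the open unit ball, with centers $z_k$ and radii $\rho_k$. They have three properties:

- $f_k$ agrees with the answers given at $w_0,\dots,w_{2k}$;
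- $f_k(w)-\varphi(w-z_k)$ is constant on $\mathcal B_k$;
- $\mathcal B_k$ is disjoint from $\Pi_0,\dots,\Pi_{2k}$.

By (12), we can start with $z_0=\frac\nu2(1+i,0,\dots,0)$, $\rho_0=\nu/8$ and $f_0=\varphi(\cdot-z_0)$.

Given $f_k$, the point $w_{2k+1}$ lies on the unit sphere or on an earlier hyperplane. It is thus outside $\mathcal B_k$. Answer there with $f_k$, which determines $\Pi_{2k+1}$ and $w_{2k+2}$.

Put $e=w_{2k+2}-z_k$, and choose $t\in\{\rho_k/2,\rho_k/4\}$ with $\|e\|\notin(t,2t)$. For $\|\xi\|\le\sigma:=\rho_k^2/C_2$, set

$$f_{k+1}(w)=f_k(w)-\chi\Big(\frac{\|w-z_k\|}t\Big)\operatorname{Re}\big(\nabla\varphi(\xi)^H(w-z_k)\big),\qquad z_{k+1}=z_k+\xi .$$

The previous answers are unchanged, and $f_{k+1}(w)-\varphi(w-z_{k+1})$ is constant for $\|w-z_k\|\le t$.

The second and third derivatives of the added term vanish outside the annulus $t<\|w-z_k\|<2t$. Their norms are $O(\sigma/t)$ and $O(\sigma/t^2)$. Both are at most one if the absolute constant $C_2$ is large.

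It remains to choose $\xi$. Let $p_1(\xi)$ be the signed distance from $z_k+\xi$ to $\Pi_{2k+1}$. Then $\max|p_1|\ge\sigma$, where maxima are taken over $\|\xi\|\le\sigma$.

**Case 1.** Suppose $\|e\|\ge2t$. Then $\Pi_{2k+2}$ does not depend on $\xi$. Let $p_2(\xi)$ be the signed distance from $z_k+\xi$ to it, so that $\max|p_2|\ge\sigma$.

**Case 2.** Suppose $\|e\|\le t$. Write $e-\xi=x+iy$, and let $p_2(\xi)=x^Ty$. The odd and even parts of $p_2$ give

$$\max|p_2|\ge\max\{\sigma\|e\|,\sigma^2/2\}\ge\sigma(\|e\|+\sigma)/3 .$$

In both cases, restrict $p_1$ and $p_2$ to the segment joining maximizers of $|p_1|$ and $|p_2|$. By compactness, univariate polynomials of degree at most two satisfy $\max|p_1p_2|\ge\max|p_1|\max|p_2|/C_3$ on a segment, for an absolute $C_3$. Some $\xi$ therefore has $|p_j(\xi)|\ge\max|p_j|/C_3$ for $j=1,2$.

Using (12) in Case 2, we see that $z_{k+1}$ has distance at least $\sigma/(6C_3)$ from both new hyperplanes. Take $\rho_{k+1}=\sigma/(7C_3)$. Then $\mathcal B_{k+1}$ lies within distance $t$ of $z_k$, and the induction continues.

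The annuli are disjoint, so $I\preceq D^2f_k\preceq5I$ and $\|D^3f_k\|\le1$. The corrections are summable in $C^2$. Their limit gives a function $f$ with the required bounds that agrees with all the answers and has minimizer $w^*=\lim z_k$.

Finally, $\|w^*-z_k\|\le\rho_k/2$, so $\|w_i-w^*\|\ge\rho_k/2$ for $i\le2k$. The recursion $\rho_{k+1}=\rho_k^2/(7C_2C_3)$ gives the claim. $\square$

This order is attained. We use the classical fact that two gradient steps, with the reciprocal eigenvalues as step sizes, minimize a strictly convex quadratic in the plane.

**Algorithm 1** Two-Step Hermitian Method

1. At $w$ with $\nabla f(w)\ne0$, compute the full Newton step $s_N$, and set $u=s_N/\|s_N\|$.
2. Compute the eigenvalues $\lambda_1,\lambda_2$ of the real $2\times2$ Hessian of $\zeta\mapsto f(w+\zeta u)$, $\zeta\in\mathbb C$, at zero.
3. Set $w'=w-\lambda_1^{-1}uu^H\nabla f(w)$ and $w^+=w'-\lambda_2^{-1}uu^H\nabla f(w')$, skipping a zero step.
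4. Repeat from $w^+$.

**Theorem 3.** *Let $f$ have a Lipschitz Hessian, and suppose that $\|w^*\|<1$, $\nabla f(w^*)=0$ and $D^2f(w^*)\succ0$. When started sufficiently close to $w^*$, Algorithm 1 is a Hermitian-model method, and $\|w^+-w^*\|=O(\|w-w^*\|^2)$.*

**Proof.** Let $H$ be the Hessian in Step 2, and let $\zeta_*=\|s_N\|$. The eigenvalues of $H$ are bounded above and away from zero. Since $s_N$ minimizes the full Taylor model, the restricted function has gradient

$$u^H\nabla f(w+\zeta u)=H(\zeta-\zeta_*)+O(|\zeta|^2).$$

The first step has length $O(\zeta_*)$, and $(I-H/\lambda_2)(I-H/\lambda_1)=0$. Hence $w^+=w+s_N+O(\zeta_*^2)$. The estimate follows from the quadratic convergence of Newton's method.

Both trial points are interior. A nonzero step $s$ taken with gradient $b$ has $b^Hs=-|u^Hb|^2/\lambda_j<0$. By Lemma 6, it solves an instance of UCDT. $\square$

## 5. Conclusions

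In this paper, we establish two limits on using Hermitian subproblems, such as the one solved in [2], for complex nonlinear programming. In high dimension, knowing the mixed Hessian everywhere does not improve the first-order complexity exponents for $p=1,2,3$. With full Hessians, deterministic methods based on UCDT steps need two trial points per squaring of the error in the worst case, and two suffice.

However, these are worst-case results with restrictions. The public function in Theorem 1 uses exponentially many codewords, and for $p\ge2$ the required radius grows as $\epsilon$ decreases. For $p\ge4$, the theorem gives the exponent $(3p+1)/(2p)$, which we have not shown to be sharp. Theorem 2 concerns interior minimizers and models whose linear term is the exact gradient.

The best dimension in Theorem 1 also remains open. For $q=1$, our construction uses $n=O(T^3)$, while $n=\Omega(T)$ is necessary because $2n$ gradients determine the unknown quadratic form.
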